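# RELAXED NEWTON METHODS FOR VARIATIONAL INCLUSIONS: SHARP THRESHOLDS AND RATES UNDER CONDITIONED FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ solve $0\in f(x)+G(x)$ in Banach spaces. Suppose that the inclusion linearized at $x^*$ has an $M$-pseudo-Lipschitz inverse and that $\|\nabla f(x)-\nabla f(x^*)\|\le\mu(\|x-x^*\|)$ with $\mu$ continuous and nondecreasing. Put $\theta=M\mu(0)$. Linearly convergent Newton sequences are known to exist near $x^*$ for $\theta<1/2$, with any factor above $\theta/(1-\theta)$. When the domain is a Hilbert space, we show that the step length $1-\theta^2$ gives such sequences for every $\theta<1$, with any factor above $\theta$. In $\ell^2$, no deterministic affine invariant first-order method guarantees a smaller factor. In an arbitrary Banach space we find the exact worst-case factor of each step length, and we cover the whole range $\theta<1$ by a multi-step variant.

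*Mathematics Subject Classification*: 47H04, 49J53, 65J15, 65K10.

*Key words and phrases*: Newton's method, relaxation, variational inclusion, Aubin continuity, center condition, optimal rate.

## 1. Introduction

We study the local approximation of a solution $x^*$ of

$$0\in f(x)+G(x).\tag{1.1}$$

Here $X\ne\{0\}$ and $Y$ are real Banach spaces, $f:X\to Y$ is Fréchet differentiable on an open convex neighborhood $V$ of $x^*$, and $G:X\to2^Y$ has closed graph. Newton's method for (1.1) reads

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+G(x_{k+1}).\tag{1.2}$$

Dontchev [8] obtained quadratically convergent sequences (1.2) from Aubin continuity and a Lipschitz derivative. Argyros and Hilout [3] worked instead with the conditions

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|),\qquad x,y\in V,\tag{1.3}$$

$$\|\nabla f(x)-\nabla f(x^*)\|\le\mu(\|x-x^*\|),\qquad x\in V,\tag{1.4}$$

where $\omega,\mu:\mathbb R_+\to\mathbb R_+$ are continuous and nondecreasing. These functions need not vanish at $0$, and (1.3) implies (1.4) with $\mu=\omega$. Let $M$ and $a$ be the Aubin constants in (1.7) below. Their main result [3, Theorem 3.1] assumes (1.3) and gives sequences (1.2) with $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|$ whenever

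$$M\omega(a)<\frac12,\qquad \frac{M\omega(a)}{1-M\omega(a)}<C<1.$$

Later work covers inexact iterations [10] and semilocal convergence [6]. For quasi-Newton methods under metric regularity, the linear convergence theorem of [1] again requires the product of the regularity constant and the initial error in the derivative to be below $1/2$. The nonsmooth theory in [7, Theorem 5.1] assumes that the linearization at $x$ has an error $o(\|x-x^*\|)$ at $x^*$, which can fail when $\mu(0)>0$. For continuous derivatives and under strong regularity, Ferreira and Silva [12] studied the optimal convergence radius of (1.2). Damping of Newton steps is a classical device; see [14, 16] for step lengths derived from worst-case estimates for smooth problems.

In this paper we pass the threshold $1/2$ while assuming only Aubin continuity and (1.4). We use the relaxed method

$$\begin{cases}0\in f(x_k)+\nabla f(x_k)(z_k-x_k)+G(z_k),\\ x_{k+1}=x_k+t(z_k-x_k),\end{cases}\tag{1.5}$$

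with $0<t\le1$. It solves the same subproblem as (1.2), and it is (1.2) when $t=1$. With $\theta=M\mu(0)$, our results are the following.

- If $X$ is a Hilbert space and $\theta<1$, then $t=1-\theta^2$ gives every factor $C\in(\theta,1)$ (Theorem 3.1). In $\ell^2$ this is optimal among deterministic affine invariant first-order methods (Theorem 4.2).
- In every Banach space we determine the exact worst-case factor of (1.5). A factor below $1$ is available for $\theta<1/\kappa(X)$ and cannot be guaranteed for $\theta>1/\kappa(X)$, where $\kappa(X)\in[1,2]$ is a geometric constant (Theorem 3.1 and Proposition 4.1).
- In every Banach space, a variant with one derivative and a fixed number of linearized inclusions per iteration works for all $\theta<1$, on an explicit ball (Theorem 3.4). At $\theta=1$ the linearized inclusion may have no solution.

As in [3, 8], the subproblems may have many solutions, and the convergence theorems assert that a suitable sequence exists.

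We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$, and we put

$$A=\nabla f(x^*),\qquad Q(x)=f(x^*)+A(x-x^*)+G(x).\tag{1.6}$$

The graph of $Q$ is closed and contains $(x^*,0)$. The map $Q^{-1}$ is *$M$-pseudo-Lipschitz*, or *Aubin continuous*, around $(0,x^*)$ with constants $a,b>0$ if

$$\operatorname{dist}(x,Q^{-1}(y'))\le M\|y-y'\|\quad\text{for } y,y'\in\mathbb B_b(0),\ x\in Q^{-1}(y)\cap\mathbb B_a(x^*).\tag{1.7}$$

Throughout, $M>0$ and $\sigma=\min\{a,Mb\}$.

The main difficulty is that $Q^{-1}$ is set-valued. In the single-valued case one has $\|z_k-x^*\|\le\theta\|z_k-x_k\|$ up to a higher-order term. This places $z_k$ in an Apollonius region, and relaxation can exploit its shape. Under (1.7), the fixed point theorem of Dontchev and Hager [9] used in [3] only places $z_k$ in a ball around $x^*$ of radius about $\theta\|x_k-x^*\|/(1-\theta)$. For $\theta\ge1/2$ this ball contains $x_k$, so it guarantees no progress for any $t$.

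Lemma 2.2 removes this difficulty: it finds solutions arbitrarily close to the convex hull of the region given by the single-valued estimate. It is an analogue of the theorem of Dorothy, Maity, Shishika and Von Moll [11] on capture near the Apollonius circle in planar pursuit games. The steering argument in its proof is in the spirit of Blackwell [4].

## 2. Preliminaries and assumptions

The first lemma is a standard Lyusternik–Graves estimate (cf. [9]). We prove it in order to keep track of the neighborhoods.

**LEMMA 2.1.** *Assume (1.7). Let $y_0\in Q(x_0)$ and $\rho>0$ satisfy*
$$\max\{\|x_0-x^*\|,M\|y_0\|\}+\rho\le\sigma.$$
*Let $g:\mathbb B_\rho(x_0)\to Y$ be Lipschitz with constant $p/M$, where $0\le p<1$, and let $M\|g(x_0)-y_0\|<(1-p)\rho$. Then there is $z\in\mathbb B_\rho(x_0)$ with $g(z)\in Q(z)$ and $M\|g(z)-y_0\|\le\rho$.*

*Proof.* Take $\beta>1$ with $\beta p<1$ and $\beta M\|g(x_0)-y_0\|\le(1-\beta p)\rho$. Inductively put $y_{n+1}=g(x_n)$ and choose $x_{n+1}\in Q^{-1}(y_{n+1})$ with
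$$\|x_{n+1}-x_n\|\le\beta M\|y_{n+1}-y_n\|\le(\beta p)^n(1-\beta p)\rho,$$
taking $x_{n+1}=x_n$ if $y_{n+1}=y_n$. Summing these bounds gives $\|x_n-x_0\|\le\rho$ and $M\|y_{n+1}-y_0\|\le\rho$, so (1.7) permits each choice. The sequence $(x_n)$ is Cauchy. Its limit has the required properties because the graph of $Q$ is closed. ∎

The next lemma is our main tool.

**LEMMA 2.2.** *Assume (1.7). Let $v\in Y$, and let $E:X\to Y$ be linear with $p:=M\|E\|<1$. Suppose that*
$$K=\{u\in X:\|u\|\le M\|v+Eu\|\}$$
*is contained in $\mathbb B_R(0)$ for some $R<\sigma$. Then for every $\eta>0$ there is $u\in X$ such that*
$$v+Eu\in Q(x^*+u),\qquad \operatorname{dist}(u,\operatorname{conv}K)<\eta.$$

*Proof.* We may assume $x^*=0$. For a positive integer $N$ put $\rho=(2R+1)/(N(1-p))$, and fix $N$ so large that $R+1/N+\rho\le\sigma$ and $2\rho<\eta$.

Starting from $\xi_0=w_0=0$, we construct $\xi_i,w_i\in X$ for $0\le i\le N$ such that
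$$y_i:=\frac iNv+Ew_i\in Q(\xi_i),\qquad M\|y_i\|\le\frac{iR}N,\qquad\|\xi_i\|\le\frac{iR}N+\frac i{N^2}.\tag{2.1}$$
Given $\xi_i,w_i$ with $i<N$, write $\xi_i-w_i=\gamma_in_i$, where $\gamma_i=\|\xi_i-w_i\|$ and $\|n_i\|=1$. The continuous function $s\mapsto s-M\|v+sEn_i\|$ is nonpositive at $0$ and tends to $+\infty$. Hence it has a zero $s_i\ge0$. Then $s_in_i\in K$, and so $s_i\le R$. Put
$$w_{i+1}=w_i+s_in_i/N.$$
We have $M\|y_{i+1}-y_i\|=s_i/N$. By (1.7) there is $\xi_{i+1}\in Q^{-1}(y_{i+1})$ with
$$\|\xi_{i+1}-\xi_i\|\le s_i/N+1/N^2.$$
Thus (2.1) holds for $i+1$.

Since $\xi_i-w_{i+1}=(\gamma_i-s_i/N)n_i$, we obtain
$$\gamma_{i+1}\le\Big|\gamma_i-\frac{s_i}N\Big|+\frac{s_i}N+\frac1{N^2}\le\max\Big\{\gamma_i,\frac{2R}N\Big\}+\frac1{N^2}.$$
Therefore $\gamma_N\le(2R+1)/N=(1-p)\rho$. Moreover, $w_N=N^{-1}\sum_{i<N}s_in_i\in\operatorname{conv}K$.

Let $g(u)=v+Eu$. Then $M\|g(\xi_N)-y_N\|\le p\gamma_N<(1-p)\rho$. Lemma 2.1, applied at $(\xi_N,y_N)$, gives $u$ with $g(u)\in Q(u)$ and $\|u-w_N\|\le\rho+\gamma_N<\eta$. ∎

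The geometry of $X$ enters through two quantities. For $0\le\lambda<1$ and $0<t\le1$, let
$$c(\lambda,t)=\sup\{\|(1-t)e+tu\|:\ \|e\|=1,\ \|u\|\le\lambda\|u-e\|\}.\tag{2.2}$$
Let $\kappa=\kappa(X)$ be the least number $\kappa\ge1$ such that
$$\|x-\ell(x)e\|\le\kappa\|x\|\quad\text{whenever } x,e\in X,\ \ell\in X^*,\ \|e\|=\|\ell\|=\ell(e)=1.\tag{2.3}$$
This constant occurs in the study of the radial projection [18]. Clearly $\kappa\le2$, and $\kappa=1$ in a Hilbert space.

For $1<p<\infty$ one has the known bound $\kappa(L^p)\le2^{|1-2/p|}<2$ (cf. [17]). Indeed, the operator in (2.3) is the identity on functions supported in $\{e=0\}$. On $\{e\ne0\}$, division by $e$ turns it isometrically into the identity minus the expectation for the probability density $|e|^p$. The latter operator has norm at most $1$ on $L^2$ and at most $2$ on $L^1$ and $L^\infty$, so the Riesz–Thorin theorem applies.

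**LEMMA 2.3.** *The function $c$ has the following properties.*

(a) *$c(\lambda,1)=\lambda/(1-\lambda)$, and $c(\cdot,t)$ is nondecreasing and continuous.*

(b) *If $X$ is a Hilbert space, then*
$$c(\lambda,t)=\frac{|1-\lambda^2-t|+t\lambda}{1-\lambda^2},\qquad\text{so that}\qquad c(\lambda,1-\lambda^2)=\lambda.$$

(c) *If $0<t<1-\kappa\lambda$, then*
$$c(\lambda,t)\le1-\frac t{1+\lambda}\Big(1-\frac{\kappa\lambda}{1-t}\Big)<1.$$

(d) *If $\kappa\lambda>1$, then $c(\lambda,t)\ge1$ for all $t$.*

*Proof.* (a) The constraint in (2.2) implies $\|u\|\le\beta:=\lambda/(1-\lambda)$, and $u=-\beta e$ is admissible. Monotonicity is clear.

Let $\lambda<\lambda'<1$, $\beta'=\lambda'/(1-\lambda')$ and $s=\beta/\beta'$. If $\|e\|=1$ and $\|u\|\le\lambda'\|u-e\|$, then
$$\lambda\|su-e\|\ge\lambda(1/\lambda'-1+s)\|u\|=\|su\|,\qquad\|u-su\|\le\beta'-\beta.$$
Hence $c(\lambda',t)\le c(\lambda,t)+\beta'-\beta$, which proves continuity.

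(b) Expanding squares shows that, for $\|e\|=1$, the constraint is equivalent to $\|(1-\lambda^2)u+\lambda^2e\|\le\lambda$. Thus $(1-t)e+tu$ ranges over the ball with center $(1-t/(1-\lambda^2))e$ and radius $t\lambda/(1-\lambda^2)$.

(c) Let $e,u$ be admissible in (2.2). Put $d=e-u$ and $e'=e-td$. Then $\|d\|\ge1/(1+\lambda)$, and we may assume $e'\ne0$. Choose $\ell\in X^*$ of norm one with $\ell(e')=\|e'\|$.

Set $h=e'/(1-t)$ and $\lambda'=\lambda/(1-t)$. Then $\kappa\lambda'<1$ and $\|d-h\|=\|u\|/(1-t)\le\lambda'\|d\|$. For $d_s=h+s(d-h)$, $0\le s\le1$, we have
$$\|d_s\|\ge(1-(1-s)\lambda')\|d\|\ge s\|d\|.$$
Hence $d_s\ne0$ and $\|d_s-h\|\le\lambda'\|d_s\|$. The operator $x\mapsto x-\ell(x)e'/\|e'\|$ annihilates $h$, so (2.3) gives
$$\|d_s\|\le|\ell(d_s)|+\kappa\|d_s-h\|\le|\ell(d_s)|+\kappa\lambda'\|d_s\|.$$
Thus $\ell(d_s)$ never vanishes. It is positive at $s=0$, hence also at $s=1$. Consequently $\ell(d)\ge(1-\kappa\lambda')/(1+\lambda)$. The assertion follows from $\|e'\|=\ell(e)-t\ell(d)\le1-t\ell(d)$.

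(d) There are $e,\ell$ as in (2.3) and $u\in X$ with $\lambda\|u-\ell(u)e\|>\|u\|$. Since $\lambda<1$, we have $\ell(u)\neq0$, and we may scale $u$ so that $\ell(u)=1$. Then $u$ is admissible in (2.2) and $\ell((1-t)e+tu)=1$. ∎

Our standing assumptions are:

- **(H1)** The center condition (1.4) holds on $V$.
- **(H2)** The map $Q^{-1}$ satisfies (1.7), and $\theta:=M\mu(0)<1$.

## 3. Convergence analysis

We begin with the main theorem, which concerns the relaxed method (1.5).

**THEOREM 3.1.** *Let $x^*$ solve (1.1), and assume (H1)–(H2). Let $0<t\le1$ and $c(\theta,t)<C<1$. Then there is $\delta>0$ such that every $x_0\in\mathbb B_\delta(x^*)$ is the starting point of a sequence (1.5) with*
$$\|x_{k+1}-x^*\|\le C_k\|x_k-x^*\|,\qquad C_k\le C,\qquad C_k\to c(\theta,t).\tag{3.1}$$
*In particular:*

(i) *If $X$ is a Hilbert space, then for every $\theta<1$ one may take $t=1-\theta^2$ and any $C\in(\theta,1)$.*

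(ii) *In any Banach space $X$, an admissible $C$ exists whenever $\theta<1/\kappa(X)$ and $t<1-\kappa(X)\theta$. For $X=L^p$, $1<p<\infty$, this covers all $\theta<2^{-|1-2/p|}$.*

The case $t=1$, $\mu=\omega$ contains [3, Theorem 3.1], since $c(\theta,1)=\theta/(1-\theta)$ and $\theta\le M\omega(a)$. We first analyze a single step.

**PROPOSITION 3.2.** *Assume (1.7). Let $x\ne x^*$ and $e=x-x^*$. Let $B,J:X\to Y$ be bounded linear operators with $Je=f(x)-f(x^*)$ and $M\|J-A\|<1$. Suppose that*
$$\frac{M\|B-J\|}{1-M\|J-A\|}\le\lambda<1,\qquad\frac{\lambda\|e\|}{1-\lambda}<\sigma.\tag{3.2}$$
*Then for all $t\in(0,1]$ and $\eta>0$ there is $z$ with $0\in f(x)+B(z-x)+G(z)$ and*
$$\|x+t(z-x)-x^*\|\le(c(\lambda,t)+\eta)\|e\|.$$

*Proof.* Put $E=A-B$ and $v=(B-J)e$. For $z=x^*+u$, the inclusion to be solved is equivalent to $v+Eu\in Q(x^*+u)$. By (3.2),
$$M\|E\|\le M\|J-A\|+\lambda(1-M\|J-A\|)<1.$$

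Let $K$ be the set in Lemma 2.2. Since
$$v+Eu=(A-J)u+(J-B)(u-e),$$
every $u\in K$ satisfies $\|u\|\le\lambda\|u-e\|$. In particular $K\subset\mathbb B_R(0)$ with $R=\lambda\|e\|/(1-\lambda)<\sigma$.

By (2.2), the function $u\mapsto\|(1-t)e+tu\|$ is at most $c(\lambda,t)\|e\|$ on $K$. It is convex, so the same bound holds on $\operatorname{conv}K$. It is also $1$-Lipschitz. Lemma 2.2, with $\eta\|e\|$ in place of $\eta$, therefore gives the required point $z=x^*+u$. ∎

*Proof of Theorem 3.1.* For small $r>0$ define
$$\varepsilon(r)=\sup_{0<\|e\|\le r}\frac{\|f(x^*+e)-f(x^*)-Ae\|}{\|e\|},\qquad\lambda(r)=\frac{M(\mu(r)+\varepsilon(r))}{1-M\varepsilon(r)}.$$
Both functions are nondecreasing. Differentiability at $x^*$ gives $\varepsilon(r)\to0$ and $\lambda(r)\to\theta$ as $r\to0$. By Lemma 2.3(a) we can choose $\delta>0$ with $\mathbb B_\delta(x^*)\subset V$ and
$$M\varepsilon(\delta)<1,\qquad\lambda(\delta)<1,\qquad\frac{\lambda(\delta)\delta}{1-\lambda(\delta)}<\sigma,\qquad c(\lambda(\delta),t)<C.$$
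Put $r_k=C^k\delta$ and $C_k=\min\{C,\ c(\lambda(r_k),t)+2^{-k}\}$. Then $C_k>c(\lambda(r_k),t)$ and $C_k\to c(\theta,t)$.

Suppose that $e=x_k-x^*$ satisfies $\|e\|\le r_k$. If $e=0$, take $z_k=x^*$. Otherwise choose $\ell\in X^*$ of norm one with $\ell(e)=\|e\|$, and define
$$Jh=Ah+\frac{\ell(h)}{\|e\|}\big(f(x_k)-f(x^*)-Ae\big).$$
Then $Je=f(x_k)-f(x^*)$, and
$$\|J-A\|\le\varepsilon(r_k),\qquad\|\nabla f(x_k)-J\|\le\mu(r_k)+\varepsilon(r_k).$$
Proposition 3.2, with $B=\nabla f(x_k)$ and $\lambda=\lambda(r_k)$, gives $z_k$ such that $\|x_{k+1}-x^*\|\le C_k\|e\|\le r_{k+1}$. This proves (3.1) by induction. Assertions (i) and (ii) follow from Lemma 2.3(b), (c). ∎

For $\theta=0$ and $t=1$, Theorem 3.1 reduces to the known superlinear convergence of (1.2). Even for Lipschitz derivatives, however, Proposition 3.2 yields a larger convergence ball. Put
$$\bar\omega(r)=\int_0^1\omega(sr)\,ds,\qquad\bar\mu(r)=\int_0^1\mu(sr)\,ds,\qquad\Lambda(r)=\frac{M\bar\omega(r)}{1-M\bar\mu(r)}.$$

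**COROLLARY 3.3.** *Let $X$ be a Hilbert space. Assume (H1), (H2) and (1.3), with $\omega(r)>0$ for $r>0$. Let $r_0>0$ satisfy*
$$\mathbb B_{r_0}(x^*)\subset V,\qquad M(\bar\omega(r_0)+\bar\mu(r_0))<1,\qquad\frac{\Lambda(r_0)r_0}{1-\Lambda(r_0)}<\sigma.$$
*Fix $\beta\in(1,1/\Lambda(r_0))$ and set $r_{k+1}=\beta\Lambda(r_k)r_k$. Then every $x_0\in\mathbb B_{r_0}(x^*)$ is the starting point of a sequence (1.5), with step lengths $t_k=1-\Lambda(r_k)^2$, such that $\|x_k-x^*\|\le r_k\to0$.*

*Proof.* As $\Lambda$ is nondecreasing, $r_k\le(\beta\Lambda(r_0))^kr_0$. Suppose that $e=x_k-x^*$ satisfies $0<\|e\|\le r_k$; the case $e=0$ is trivial. Define
$$Jh=\int_0^1\nabla f(x^*+se)h\,ds.$$
The integrand is bounded and is a pointwise limit of continuous difference quotients, so the Bochner integral exists. Since $f$ is Lipschitz and differentiable along the segment, $Je=f(x_k)-f(x^*)$. Moreover, $\|J-A\|\le\bar\mu(r_k)$ and $\|\nabla f(x_k)-J\|\le\bar\omega(r_k)$. Now apply Proposition 3.2 and Lemma 2.3(b) with $\lambda=\Lambda(r_k)$ and $\eta=(\beta-1)\lambda$. ∎

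For $\omega(r)=Lr$ and $\mu(r)=L_0r$, the numbers $r_k$ tend to zero quadratically. Any $r_0<2/(M(L+L_0))$ is then admissible, provided $V$ and $\sigma$ are large enough. The radius obtained in [2] for Newton's method for equations is $2/(M(L+2L_0))$.

For $L_0=L$ our bound is $1/(ML)$, whereas the optimal bound for (1.2) is $2/(3ML)$ (see [12]). The value $1/(ML)$ cannot be increased: for $f(x)=x-x^2/2$, $G\equiv\{0\}$ and $x^*=0$ we have $M=L=1$, and the subproblem at $x_0=1$ has no solution.

We now turn to a variant that needs no restriction on the geometry of $X$. It passes from the linearized inclusion to (1.1) by nested iterations, a device used by Gaponenko [13] for monotone equations.

Fix an integer $m\ge1$. Given the current iterate $y_k\in V$, put
$$F(x)=f(y_k)+\nabla f(y_k)(x-y_k),\qquad D(x)=\frac{f(x)-F(x)}m.$$
For $x\in X$ and $w\in Y$ define
$$N_0(x,w)=\{z:w\in F(z)+G(z)\},$$
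$$N_j(x,w)=\bigcup_{x'\in N_{j-1}(x,\,w-D(x))}N_{j-1}(x',w-D(x')),\qquad1\le j\le m.$$
The method is
$$y_{k+1}\in N_m(y_k,0).\tag{3.3}$$
One iteration uses one derivative and solves $2^m$ linearized inclusions, which differ only in the vector $w$.

**THEOREM 3.4.** *Let $x^*$ solve (1.1), let $X$ and $Y$ be arbitrary Banach spaces, and assume (H1)–(H2). Choose $r\in(0,\sigma]$ with $\mathbb B_r(x^*)\subset V$ and $p:=M\mu(r)<1$, and an integer $m>10p/(1-p)$. Then every $y_0$ with $\|y_0-x^*\|\le\frac12(5/6)^mr$ is the starting point of a sequence (3.3) satisfying*
$$\|y_{k+1}-x^*\|\le\tfrac14\|y_k-x^*\|.$$

For the proof, fix $y_k\in\mathbb B_r(x^*)$ and put, for $0\le j\le m$,
$$g_j(x)=f(x^*)+A(x-x^*)-F(x)-jD(x),\qquad K_j=2(6/5)^j-1.$$
Note that $w+g_j(z)\in Q(z)$ means $w\in F(z)+jD(z)+G(z)$.

**PROPOSITION 3.5.** *Under the assumptions of Theorem 3.4, suppose that $w+g_j(z)\in Q(z)$ and*
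$$\max\{\|z-x^*\|,M\|w+g_j(z)\|\}+K_j\|x-z\|\le r.\tag{3.4}$$
*Then $N_j(x,w)$ contains a point at distance at most $\|x-z\|/4$ from $z$.*

*Proof.* We have
$$\nabla g_j(x)=(1-j/m)(A-\nabla f(y_k))+(j/m)(A-\nabla f(x)).$$
By (H1) and the mean value inequality, $g_j$ is Lipschitz on $\mathbb B_r(x^*)$ with constant $p/M$. Likewise $D$ is Lipschitz there with constant $2p/(mM)$.

We use induction on $j$. For $j=0$, the point $z$ itself belongs to $N_0(x,w)$. Let $j\ge1$, and put $d=\|x-z\|$, $w'=w-D(x)$ and $g=w'+g_{j-1}$. By (3.4), $\mathbb B_d(z)\subset\mathbb B_r(x^*)$. If $d>0$, then
$$M\|g(z)-(w+g_j(z))\|=M\|D(z)-D(x)\|\le\frac{2p}md<(1-p)\frac d5.$$
Lemma 2.1, with $\rho=d/5$, gives $z'$ such that
$$w'+g_{j-1}(z')\in Q(z'),\qquad\|z'-z\|\le\frac d5,\qquad M\|w'+g_{j-1}(z')-w-g_j(z)\|\le\frac d5.$$
If $d=0$, these relations hold with $z'=z$.

Since $\|x-z'\|\le6d/5$ and $\frac15+\frac65K_{j-1}=K_j$, condition (3.4) holds for $j-1,w',z',x$. The induction hypothesis gives $x'\in N_{j-1}(x,w-D(x))$ with
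$$\|x'-z\|\le\frac14\cdot\frac{6d}5+\frac d5=\frac d2.$$
Now (3.4) holds with $x'$ in place of $x$. Repeating the argument gives $x''\in N_{j-1}(x',w-D(x'))\subset N_j(x,w)$ with $\|x''-z\|\le d/4$. ∎

*Proof of Theorem 3.4.* We have $g_m(x^*)=0\in Q(x^*)$. If $\|y_k-x^*\|\le\frac12(5/6)^mr$, then (3.4) holds with $j=m$, $w=0$, $z=x^*$ and $x=y_k$. Proposition 3.5 supplies $y_{k+1}$, and the theorem follows by induction on $k$. ∎

## 4. Optimality of the estimates

We first show that the factor in Theorem 3.1 is exact for every space and every step length.

**PROPOSITION 4.1.** *Let $Y=X$, $G\equiv\{0\}$, $0\le\theta<1$, $0<t\le1$ and $C<c(\theta,t)$. There is a Fréchet differentiable $f:X\to X$, with $f(0)=0$ and $\nabla f(0)=I$, which satisfies (1.3) with $\omega\equiv\theta$ and has the following property. For some starting points arbitrarily close to $0$, the unique first iterate of (1.5) satisfies $\|x_1\|>C\|x_0\|$.*

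*Proof.* Consider the tent functions of height $1$ and base length $4^{-n}$ centered at $2^{-n}$, $n\ge1$. Their supports are disjoint. Let $\psi(s)$ be the integral of their sum from $0$ to $s$. Then $\psi(s)=O(s^2)$, so $\psi$ is differentiable on $\mathbb R$, with
$$0\le\psi'\le1,\qquad\psi'(0)=0,\qquad\psi'(2^{-n})=1.$$

Choose $e,u$ admissible in (2.2) with $\|(1-t)e+tu\|>C$. Put $d=e-u\neq0$, and take $\ell\in X^*$ of norm one with $\ell(d)=\|d\|$. Then $\ell(e)\ge\|d\|-\|u\|>0$. Define
$$f(x)=x+\psi(\ell(x))\,u/\|d\|.$$
Condition (1.3) holds with $\omega\equiv\theta$ because $\|u\|\le\theta\|d\|$.

Let $x_0=\tau e$ with $\tau=2^{-n}/\ell(e)$. The operator $\nabla f(x_0)=I+\ell(\cdot)u/\|d\|$ is invertible, does not depend on $n$, and maps $d$ to $e$. Since $f(x_0)=\tau e+O(\tau^2)$, we obtain
$$x_1=\tau((1-t)e+tu)+O(\tau^2).$$
This proves the assertion for large $n$. ∎

In this example $M=1$. By Lemma 2.3(a), the factor $\theta/(1-\theta)$ and the threshold $1/2$ cannot be improved for (1.2) itself, so some modification of the method is necessary. By Lemma 2.3(d), no step length guarantees (3.1) with $C<1$ when $\theta>1/\kappa(X)$.

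The restriction $\theta<1$ in Theorems 3.1(i) and 3.4 is also necessary. The real function $f(x)=x-\psi(x)$ has $M=1$ and $\omega\equiv1$, while $f'(2^{-n})=0\ne f(2^{-n})$. Neither (1.5) nor (3.3) can start from these points.

Finally, we compare (1.5) with other methods for equations in $\ell^2$. A *deterministic first-order method* is any rule that determines $x_{k+1}$ from $(x_i,f(x_i),\nabla f(x_i))_{i\le k}$. It is *affine invariant* if its iterates do not change when $f$ is replaced by $Uf$, with $U$ bounded, linear and invertible. This includes every rule based only on the previous iterates and their Newton points $z_i$. The proof below uses the resisting oracle technique of Nemirovsky and Yudin [15] and a chain construction (cf. [5]).

**THEOREM 4.2.** *Let $0<C<\theta<1$, $X=\ell^2$ and $G\equiv\{0\}$. For every deterministic first-order method there are a Fréchet differentiable $f:\ell^2\to\ell^2$, a zero $x^*$ of $f$, and an equivalent Hilbert norm on $Y=\ell^2$ such that:*

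(i) *(1.7) holds with $M=1$, and (1.3) holds on $X$ with $\omega\equiv\theta$;*

(ii) *for some starting points $x_0\ne x^*$ arbitrarily close to $x^*$,*
$$\|x_k-x^*\|\ge C^k\|x_0-x^*\|\qquad\text{for all }k.$$

*If the method is affine invariant, the norm on $Y$ can be taken to be the usual one.*

*Proof.* Let $(u_j)_{j\ge0}$ be an orthonormal sequence, to be chosen in Step 3. Let $P_i$ be the orthogonal projection onto the closed span of $\{u_j:j\ge i\}$, and let $Sx=\sum_j\langle x,u_j\rangle u_{j+1}$. Fix $\eta>0$ with $C(1+2\eta)\le\theta$, and put $\eta_i=2^{-i-1}\eta$.

*Step 1: a cutoff map.* Take a $C^1$ function $\chi$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$. Put $\chi_i(s)=\chi(\eta_i\log(s/C^i))$ and $\chi_i(0)=0$. Then $\chi_i$ vanishes near $0$, equals $1$ for $s\ge C^i$, and satisfies $0\le s\chi_i'(s)\le\eta_i$. Define the $C^1$ functions
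$$\alpha_i(x)=\chi_i(\|P_ix\|),\qquad\pi_j=\alpha_0\cdots\alpha_j,\qquad\pi_{-1}=1,$$
and put
$$\Delta(x)h=\sum_j\pi_j(x)\langle h,u_j\rangle u_j,\qquad\varphi(x)=\Delta(x)x.$$

We show that $\varphi$ is Fréchet differentiable at every $x$. Telescoping the products gives
$$\varphi(y)-\varphi(x)-\Delta(x)(y-x)=\sum_iT_i(y),\tag{4.1}$$
where
$$T_i(y)=\pi_{i-1}(x)(\alpha_i(y)-\alpha_i(x))v_i(y),\qquad v_i(y)=\sum_{j\ge i}\Big(\prod_{i<l\le j}\alpha_l(y)\Big)\langle y,u_j\rangle u_j.$$
The map $v_i$ is continuous by dominated convergence, and $\|v_i(y)\|\le\|P_iy\|$. Hence $T_i$ is differentiable at $x$, with
$$\nabla T_i(x)h=\pi_{i-1}(x)(\nabla\alpha_i(x)h)\,v_i(x),\qquad\|\nabla T_i(x)\|\le\eta_i.$$

Write $s=\|P_ix\|$ and $s'=\|P_iy\|$. If $0<s'\le2s$, then
$$|\chi_i(s')-\chi_i(s)|\,s'\le\eta_is'|\log(s'/s)|\le2\eta_i|s'-s|.$$
If $s'>2s$, the left-hand side is at most $2(1-\chi_i(s))(s'-s)$. If $s'=0$, it vanishes. In all cases,
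$$\|T_i(y)\|\le2\big(\eta_i+\pi_{i-1}(x)-\pi_i(x)\big)\|y-x\|.$$
These coefficients are summable and independent of $y$, so (4.1) may be differentiated termwise at $y=x$. We obtain $\|\nabla\varphi(x)-\Delta(x)\|\le\eta$. The operators $\Delta(x)$ are diagonal with entries in $[0,1]$, and therefore
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le1+2\eta\qquad\text{for all }x,y.\tag{4.2}$$

*Step 2: the equation.* Put
$$T=C^2P_0-CS,\qquad f(x)=(1-C^2)x-u_0+T\varphi(x),\qquad x^*=\sum_jC^ju_j.$$
Since $\|P_ix^*\|>C^i$, we have $\alpha_i(x^*)=1$ and $\nabla\alpha_i(x^*)=0$ for all $i$. Thus $\varphi(x^*)=x^*$ and $\nabla\varphi(x^*)=P_0$. It follows that $f(x^*)=x^*-CSx^*-u_0=0$ and $A=(1-C^2)I+T$.

The operator $A$ equals $I-CS$ on $H_0=P_0X$ and $(1-C^2)I$ on $H_0^\perp$, so it is invertible. Give $Y$ the norm $\|y\|_Y=\|A^{-1}y\|$. Then (1.7) holds with $M=1$.

On $H_0$ the operator $S$ is an isometry, so $\|Ch-Sh\|=\|h-CSh\|$ for $h\in H_0$. On this subspace $A^{-1}T=C(CI-S)(I-CS)^{-1}$, and $T$ vanishes on $H_0^\perp$. Hence $\|A^{-1}T\|=C$. Together with (4.2), this proves (i).

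*Step 3: choice of the vectors $u_j$.* If $P_nx=0$, then $\alpha_n$ vanishes near $x$, and so do all $\pi_j$ with $j\ge n$. Also $P_ix=\sum_{i\le j<n}\langle x,u_j\rangle u_j$ for $i<n$. At such a point, $f(x)$ and $\nabla f(x)$ are therefore given by formulas involving only $x$ and $u_0,\dots,u_n$.

We construct simultaneously the runs $(x_k^m)_{k\ge0}$ of the method from the points $x_0^m=\sum_{j<m}C^ju_j$, $m\ge0$. At stage $n$, the vectors $u_0,\dots,u_{n-1}$ and the finitely many points $x_k^m$ with $m+k\le n$ are known. Choose a unit vector $u_n$ orthogonal to all of them. All later $u_j$ will also be orthogonal to these points, so $P_n$ annihilates the points. The values of $f$ and $\nabla f$ there are thus already determined. The method then gives the points $x_{k+1}^m$ with $m+k=n$. The point $x_0^{n+1}$ is known as well, which completes the stage.

For the resulting $f$ we have $P_{m+k}x_k^m=0$, and hence
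$$\|x_k^m-x^*\|\ge\|P_{m+k}x^*\|=C^k\|P_mx^*\|=C^k\|x_0^m-x^*\|.$$
Since $x_0^m\to x^*$ and $x_0^m\neq x^*$, this proves (ii). If the method is affine invariant, replace $f$ by $A^{-1}f$ and use the usual norm on $Y$. ∎

**REMARK 4.3.** Theorems 3.1 and 3.4 also apply to approximate derivatives. Their proofs are unchanged if the derivative at the current iterate $x$ is replaced by any bounded linear $B$ with $\|B-A\|\le\mu(\|x-x^*\|)$. For smooth $f$, the methods (1.5) (with $X$ a Hilbert space) and (3.3) therefore tolerate any uniform error bound below $1/M$ in the derivative, instead of $1/(2M)$. In this form, Theorem 3.1 requires $f$ to be differentiable only at $x^*$.
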